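\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{FF}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Exact Limits of Precomputed Preconditioning\\ for Box-Constrained Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Active set methods for box-constrained quadratic programming need a preconditioner on every free set they visit, and one would like to compute it only once.
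We determine how much this can achieve for a general positive definite Hessian with condition number $\kappa$.
The Hessian may be preprocessed without limit, and the preconditioner may be any matrix polynomial of degree $D$ in a slightly superlinear number of weights, chosen anew for each free set by any rule.
The best condition number that can be guaranteed is exactly that of Chebyshev polynomial preconditioning, which is at least $\kappa/(D+2)^2$.
We also find the exact worst-case convergence of the preconditioned MPRGP and MPPCG methods, and we prove corresponding lower bounds for stable nonlinear methods and for sequential computations such as truncated triangular solves.
All bounds are unconditional and all Hessians are explicit.

\section{Introduction}
We study what can be gained by preprocessing the Hessian of the quadratic programming (QP) problem
\begin{equation}
  \label{eq:qp}
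  \widehat{x}=\argmin_{x\in\Omega} f(x),\qquad f(x)=\frac12 x^TAx-x^Tb,
\end{equation}
where $A\in\R^{n\times n}$ is symmetric positive definite (SPD) with spectrum in $[1,\kappa]$ and $\Omega$ is a box.
The indices at which a feasible point lies strictly between its bounds form the \emph{free set} $\cF$, and the others form the \emph{active set} $\cA$.
MPGP-type methods, such as MPRGP \cite{DS05,Dostal09} and its variant MPPCG (see \cite{KH}), apply the conjugate gradient (CG) method to the submatrices $A_{\FF}$.
Preconditioning in face \cite{OLeary80} accelerates these iterations, at the price of a new factorization for each new free set.

Kru\v{z}\'ik and Hor\'ak \cite{KH} avoid this price by computing an inner preconditioner for the whole of $A$ and discarding the active components of its output.
They measure large speedups, but their guarantee is modest.
With the exact inverse as the inner preconditioner, the condition number on a face is at most
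\begin{equation}
  \label{eq:kh}
  \frac{(\kappa+1)^2}{4\kappa},
\end{equation}
and this value is attained.
The exact inverse is only one candidate, however.
One could design the inner preconditioner with all faces in mind, store many such matrices, rescale them for each face, add sparse or low-rank corrections, or truncate a stored Cholesky factor.
One could also leave the active set framework for a splitting method with a cached factorization.
Classical complexity bounds exclude none of this, because they rely on hiding the Hessian from the algorithm.

Our goal is to decide whether these devices can give a substantially better guarantee, and we prove that they cannot.
Suppose that a preconditioner is a polynomial of degree $D$ in weights that may depend arbitrarily on the face, that the number of weights is at most slightly superlinear in $n$, and that the coefficients depend arbitrarily on $A$.
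The best possible worst-case condition number is then exactly
\begin{equation*}
  \coth^2\left((D+2)\operatorname{artanh}\kappa^{-1/2}\right)\ \ge\ \frac{\kappa}{(D+2)^2}.
\end{equation*}
It is reached by a Chebyshev polynomial in $A_{\FF}$, which needs no factorization, and \eqref{eq:kh} is the case $D=0$.
The same obstruction applies to nonlinear methods.
Without constraints, one stored matrix solves \eqref{eq:qp} in a single multiplication.
With the constraint $x\ge0$, a stable method of nearly linear size needs a number of rounds proportional to $\sqrt\kappa$ for each digit, whatever matrices it stores.

The text is arranged in the following way.
Section~\ref{sec:model} defines precomputed preconditioners and recalls the Chebyshev upper bound.
Section~\ref{sec:hess} constructs the Hessians.
Section~\ref{sec:weights} proves the matching lower bound and applies it to MPRGP and MPPCG.
Nonlinear methods are treated in Section~\ref{sec:nonlinear} and truncated factorizations in Section~\ref{sec:masked}.
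Earlier results, and the sources of the ideas that we borrow, are discussed in Section~\ref{sec:related}.

\section{Precomputed Preconditioners}
\label{sec:model}
Fix $\kappa>1$ and put
\begin{equation*}
  c=\frac{\kappa+1}{2},\qquad d=\frac{\kappa-1}{2},\qquad \theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
\end{equation*}
so that $c=d\cosh\theta$ and $\tanh(\theta/2)=\kappa^{-1/2}$.
With $T_N$ the Chebyshev polynomial of degree $N$, let
\begin{equation*}
  \eps_N=\frac{1}{T_N(c/d)}=\frac{1}{\cosh N\theta},\qquad
  \kappa_N=\frac{1+\eps_N}{1-\eps_N}=\coth^2\frac{N\theta}{2}.
\end{equation*}
Then $\kappa_2$ equals \eqref{eq:kh} and $\eps_N\ge e^{-N\theta}$.
The inequalities $\tanh y\le\tanh Ny\le N\tanh y$ for $y\ge0$ give $\kappa/N^2\le\kappa_N\le\kappa$.

Throughout, $B=A_{\FF}$, and vectors on $\cF$ are extended by zero when needed.
The spectrum of $B$ lies in $[1,\kappa]$.
If $Z$ is SPD, $\cond(ZB)$ denotes the ratio of the extreme eigenvalues of $ZB$; otherwise we set $\cond(ZB)=\infty$.
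Centering the spectrum at one shows that
\begin{equation}
  \label{eq:rich}
  \cond(ZB)\le K\quad\Longrightarrow\quad \|I-\omega ZB\|_B\le\frac{K-1}{K+1}\quad\text{for some }\omega>0.
\end{equation}
The bound on the right is smaller than $\eps_N$ exactly when $K<\kappa_N$.

\begin{definition}[Precomputed preconditioner]
  \label{def:pre}
  A precomputed preconditioner of degree $D$ with $s$ weights is an $n\times n$ matrix $G(w)$ whose entries are real polynomials of total degree at most $D$ in $w\in\R^s$.
  On a free set $\cF$, one selects any $w$ and applies $G(w)_{\FF}$ to the free gradient.
\end{definition}

Nothing is charged for finding, storing or applying the coefficients of $G$, or for selecting $w$, and their magnitudes are unrestricted.
Degree zero is the approximate preconditioning in face of \cite{KH} with an arbitrary inner preconditioner.
More generally, the definition contains sums of products
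\begin{equation*}
  C_0S_1C_1S_2\cdots S_DC_D,
\end{equation*}
where the $C_i$ are fixed, possibly dense and rectangular, and the $S_i$ are sparse matrices with fixed patterns whose entries are the weights.
For example, an additive multilevel preconditioner whose diagonal scalings are recomputed on each face has degree one.
Two-sided diagonal scalings, factorized sparse approximate inverses with a fixed pattern, and additive low-rank corrections have degree two.

The benchmark is classical polynomial preconditioning \cite{JMP83}.

\begin{theorem}[Chebyshev preconditioning]
  \label{theo:cheb}
  For every $A$ with spectrum in $[1,\kappa]$ and every $D\ge0$, there is a precomputed preconditioner of degree $D$ with $n$ weights that achieves $\cond(G(w)_{\FF}B)\le\kappa_{D+2}$ on every nonempty free set.
  After $k$ CG steps with this preconditioner, the relative error in the $B$-norm is at most $\eps_{k(D+2)}$.
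\end{theorem}
\begin{proof}
  Let $N=D+2$ and define $p(\lambda)=\sum_{j=0}^{D+1}p_j\lambda^j$ by $1-\lambda p(\lambda)=\eps_NT_N((c-\lambda)/d)$.
  The matrix
  \begin{equation*}
    G(w)=p_0I+\sum_{j=1}^{D+1}p_jA\,(\diag(w)A)^{j-1}
  \end{equation*}
  has degree at most $D$.
  For the indicator vector $w=\one_{\cF}$, we have $G(w)_{\FF}=p(B)$, and the spectrum of $p(B)B$ lies in $[1-\eps_N,1+\eps_N]$.
  The standard CG estimate for this interval is $1/T_k(1/\eps_N)=\eps_{kN}$.
\end{proof}

In particular, the inner preconditioner $(\kappa+1)I-A$ has the same guarantee \eqref{eq:kh} as $A^{-1}$.

\section{Hessians with Programmable Faces}
\label{sec:hess}
Let $U$ be an orthogonal matrix of order $m$, let $n=2m$, and define
\begin{equation}
  \label{eq:hess}
  A=cI-d\,Q\begin{pmatrix}0&U\\U^T&0\end{pmatrix}Q,\qquad
  Q=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.
\end{equation}
Both block matrices are symmetric and orthogonal, and the one containing $U$ has trace zero.
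Hence the eigenvalues of $A$ are $1$ and $\kappa$.
We label the first $m$ unknowns $(i,+)$ and the last $m$ unknowns $(i,-)$.

A sign vector $\sigma\in\{\pm1\}^m$ selects the free set $\cF=\{(i,\sigma_i)\}_{i=1}^m$.
We identify $\R^{\cF}$ with $\R^m$ through the matrix $E$ given by $Ee_i=e_{(i,\sigma_i)}$.
Writing $\Sigma=\diag(\sigma)$, we have $QE=2^{-1/2}\left(\begin{smallmatrix}I\\\Sigma\end{smallmatrix}\right)$, and therefore
\begin{equation}
  \label{eq:face}
  B=E^TAE=cI-\frac d2\,(V+V^T),\qquad V=U\Sigma.
\end{equation}
Thus the free set chooses the signs in an orthogonal matrix $V$.
The next lemma shows that a good approximation of $B^{-1}$ must contain information about a high power of $V$.

\begin{lemma}[Coupling across a cycle]
  \label{lem:cycle}
  Let $N\ge2$.
  Suppose that $u,Vu,\dots,V^{2N-1}u$ are orthonormal and $V^{2N}u=u$, and put $v=V^Nu$.
  Then
  \begin{equation*}
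    u^TB^{-1}u=v^TB^{-1}v=\zeta,\qquad v^TB^{-1}u=\eps_N\zeta,\qquad\text{where}\quad \zeta=\frac{\coth N\theta}{\sqrt\kappa}\in[\kappa^{-1},1].
  \end{equation*}
  Moreover, every $z$ with
  \begin{equation}
    \label{eq:acc}
    \|z-B^{-1}u\|_B\le\eta\,\|B^{-1}u\|_B
  \end{equation}
  satisfies $v^Tz\ge(\eps_N-\eta)\zeta$.
\end{lemma}
\begin{proof}
  Let $y=\sum_{j=0}^{2N-1}\cosh((N-j)\theta)\,V^ju$.
  By \eqref{eq:face} and $c=d\cosh\theta$, the coefficient of $V^ju$ in $By$ vanishes for $0<j<2N$.
  The coefficient of $u$ is
  \begin{equation*}
    c\cosh N\theta-d\cosh((N-1)\theta)=d\sinh\theta\sinh N\theta=\sqrt\kappa\sinh N\theta.
  \end{equation*}
  So $B^{-1}u=y/(\sqrt\kappa\sinh N\theta)$, which gives $u^TB^{-1}u$ and $v^TB^{-1}u$.
  The value of $v^TB^{-1}v$ follows because $V$ commutes with $B$, and the range of $\zeta$ follows from the spectrum of $B$.
  Finally, $\|B^{-1}u\|_B=\sqrt\zeta$, and the Cauchy--Schwarz inequality yields
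  $|v^T(z-B^{-1}u)|\le\sqrt\zeta\,\|z-B^{-1}u\|_B\le\eta\zeta$.
\end{proof}

For a first example, let $Ue_j=e_{j+1}$ with indices modulo $2N$, and consider the signs with $\sigma_0=\sigma_N=1$ and $\sigma_{2N-j}=\sigma_j$.
The lemma applies with $u=e_0$ and $v=\sigma_1\cdots\sigma_{N-1}e_N$.
If a preconditioner gives a condition number below $\kappa_N$ on all these faces, then by \eqref{eq:rich} its entry in row $(N,+)$ and column $(0,+)$ always has the sign of $\sigma_1\cdots\sigma_{N-1}$.
A polynomial of degree $N-2$ in the signs cannot do so, since it is orthogonal to this product.
Taking $N=2$, we get an $8\times8$ Hessian for which no inner preconditioner improves on \eqref{eq:kh}.

This example is defeated by a single weight that stores the product of the signs.
To handle arbitrary weights, we need faces whose effect cannot be reproduced in low degree from \emph{any} encoding by about $n$ real numbers.

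\section{Preconditioning with Arbitrary Weights}
\label{sec:weights}
For $q$ a power of two, let $\GG_q$ be the group of binary vectors of length $\log_2q$ under addition modulo two.
The Walsh--Hadamard matrix $H_q$ has entries $q^{-1/2}(-1)^{y\cdot y'}$ for $y,y'\in\GG_q$, and it is symmetric and orthogonal.
For $a\in\GG_q$, define $X^ae_y=e_{y+a}$ and $Z^ae_y=(-1)^{a\cdot y}e_y$.
Then
\begin{equation}
  \label{eq:pauli}
  H_qZ^aH_q=X^a,\qquad (X^{a'}Z^a)^2=(-1)^{a\cdot a'}I.
\end{equation}
The first identity allows signs to act as switches.

Let $N,q\ge2$.
The butterfly network has $W=q^{N-1}$ \emph{wires} $\xi\in\GG_q^{N-1}$ and $N-1$ stages.
A \emph{switch} of stage $j$ is a set of $q$ wires that differ only in the $j$th coordinate.
A \emph{setting} $a$ assigns a value in $\GG_q$ to every switch.
Stage $j$ adds the value of each of its switches to the $j$th coordinate of the wires in that switch.
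This defines a permutation matrix $\Pi_j$ with $\Pi_j^2=I$.
We write $\pi_a$ for the permutation given by $\Pi=\Pi_{N-1}\cdots\Pi_1$.

Let $C_j$ apply $H_q$ in the $j$th coordinate.
Put $C_0=C_N=\Pi_0=\Pi_N=I$, and reflect the network by setting $C_{2N-j}=C_j$ and $\Pi_{2N-j}=\Pi_j$.
Split $\R^m$, $m=2NW$, into $2N$ \emph{layers} $\R^W$, numbered modulo $2N$, and let $U$ map layer $j$ to layer $j+1$ by $C_{j+1}C_j$.
We denote the resulting Hessian \eqref{eq:hess} by $A_{N,q}$.
It does not depend on the setting, and its order is
\begin{equation*}
  n=4NW=4Nq^{N-1}.
\end{equation*}

By \eqref{eq:pauli}, $C_j\Pi_jC_j$ is a diagonal sign matrix.
Using it as the block of $\Sigma$ on layer $j$ defines a free set $\cF_a$.
On this face, $V$ maps layer $j$ to layer $j+1$ by $C_{j+1}\Pi_jC_j$.
Thus $V^N$ maps layer $0$ to layer $N$ by $\Pi$, and $V^{2N}$ is the identity on layer $0$.
Lemma~\ref{lem:cycle} therefore applies to every unit vector $u$ in layer $0$, with $v=\Pi u$ in layer $N$.
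All signs on these two layers are positive, so they occupy the same unknowns of \eqref{eq:qp} for every setting.

The following lemma is the main step.
It says that a polynomial family of low degree cannot be even weakly correlated with most of the permutations $\pi_a$.

\begin{lemma}[Polynomial families miss most permutations]
  \label{lem:key}
  Let $Y_1(w),\dots,Y_r(w)$ be $W\times W$ matrices of polynomials of degree at most $D$ in $s\le\nu n$ variables, where $\nu\ge1$, and let $\beta,\gamma\in(0,1]$.
  Call a setting $a$ resolved if there is a $w$ such that, for at least $\beta W$ wires $\xi$,
  \begin{equation}
    \label{eq:good}
    \spn\{Y_1(w)e_\xi,\dots,Y_r(w)e_\xi\}\quad\text{contains some }y\ne0\text{ with }y_{\pi_a(\xi)}^2\ge\gamma\|y\|^2.
  \end{equation}
  Then the fraction of resolved settings is at most
  \begin{equation*}
    \Theta=\frac{2r}{\beta\gamma W}\left(\frac{25N^2q\nu}{\beta}\right)^D.
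  \end{equation*}
\end{lemma}
\begin{proof}
  Put $t=\lceil\beta W/(2Nq)\rceil$.
  For a tuple $\Xi=(\xi^1,\dots,\xi^t)$ of wires, let $\mathcal V_\Xi\subset(\R^W)^{\otimes t}$ be the span of the tensors
  \begin{equation*}
    Y_{i_1}(w)e_{\xi^1}\otimes\dots\otimes Y_{i_t}(w)e_{\xi^t}
  \end{equation*}
  over all $w$ and all $i_1,\dots,i_t$.
  This space does not depend on the setting.
  For fixed $i_1,\dots,i_t$, the tensor is a polynomial of degree at most $tD$ in $w$, so it lies in the span of its $\binom{s+tD}{tD}$ coefficients.
  For a second tuple $\Xi'$, let $\mu(\Xi,\Xi')$ be the squared norm of the orthogonal projection onto $\mathcal V_\Xi$ of the standard basis tensor indexed by $\Xi'$.
  These tensors form an orthonormal basis, whence
  \begin{equation}
    \label{eq:dim}
    \sum_{\Xi'}\mu(\Xi,\Xi')=\dim\mathcal V_\Xi\le r^t\binom{s+tD}{tD}.
  \end{equation}

  Only stage $j$ changes the $j$th coordinate.
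  Therefore $\pi_a(\xi)=\xi'$ holds if and only if, for each $j$, the switch of stage $j$ containing $(\xi'_1,\dots,\xi'_{j-1},\xi_j,\dots,\xi_{N-1})$ has the value $\xi_j+\xi'_j$.
  These $N-1$ switches form the \emph{route} from $\xi$ to $\xi'$.
  Call $(\Xi,\Xi')$ \emph{separated} if no two of its $t$ routes share a switch.
  For a separated pair and a uniformly random setting, the probability of $\pi_a(\Xi)=\Xi'$ is $q^{-(N-1)t}=W^{-t}$.
  Define
  \begin{equation*}
    \Phi(a)=\sum_{\Xi:\ (\Xi,\pi_a(\Xi))\text{ separated}}\mu(\Xi,\pi_a(\Xi)).
  \end{equation*}
  There are $W^t$ tuples $\Xi$, so \eqref{eq:dim} gives
  \begin{equation}
    \label{eq:mean}
    \mathbb E\,\Phi=W^{-t}\sum_{(\Xi,\Xi')\text{ separated}}\mu(\Xi,\Xi')\le r^t\binom{s+tD}{tD}.
  \end{equation}

  Now let $a$ be resolved by $w$.
  Under this setting, each switch lies on exactly $q$ routes.
  Choose $\xi^1,\dots,\xi^t$ successively among the wires that satisfy \eqref{eq:good}, keeping their routes disjoint.
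  Each choice excludes at most $(N-1)q$ wires, itself included.
  Hence at least $\beta W-(t-1)Nq\ge\beta W/2$ choices are available at every step.
  For each resulting $\Xi$, the tensor product of the $t$ vectors from \eqref{eq:good} lies in $\mathcal V_\Xi$, which shows that $\mu(\Xi,\pi_a(\Xi))\ge\gamma^t$.
  Consequently,
  \begin{equation}
    \label{eq:lowphi}
    \Phi(a)\ge(\beta\gamma W/2)^t.
  \end{equation}

  We have $s/t\le8N^2q\nu/\beta$ and $9e<25$, so for $D\ge1$
  \begin{equation*}
    \binom{s+tD}{tD}\le\left(e\left(1+\frac{s}{tD}\right)\right)^{tD}\le\left(\frac{25N^2q\nu}{\beta}\right)^{tD}.
  \end{equation*}
  The final bound is trivial for $D=0$.
  By \eqref{eq:mean} and \eqref{eq:lowphi}, the fraction $\varphi$ of resolved settings satisfies $\varphi\le\Theta^t$, and thus $\varphi\le\varphi^{1/t}\le\Theta$.
\end{proof}

Together with Lemma~\ref{lem:cycle}, this limits the number of faces on which a linear system can be solved.

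\begin{lemma}[Few faces are solved]
  \label{lem:solve}
  Let $A=A_{N,q}$ and $0\le\eta<\eps_N$.
  Let $G_1,\dots,G_r$ be precomputed preconditioners of degree $D$ in the same $s\le\nu n$ weights, where $\nu\ge1$.
  Call $\cF=\cF_a$ solved if there is a $w$ such that, for every coordinate vector $u$ of layer $0$, some $z\in\spn\{G_i(w)_{\FF}\,u\}_{i=1}^r$ satisfies \eqref{eq:acc}.
  Then the fraction of solved faces $\cF_a$ is at most
  \begin{equation}
    \label{eq:frac}
    \frac{8\kappa r}{(\eps_N-\eta)^2}\cdot\frac{(25N^2q\nu)^D}{q^{N-1}}.
  \end{equation}
\end{lemma}
\begin{proof}
  Let $Y_i$ be the block of $G_i$ whose rows are the positive unknowns of layer $N$ and whose columns are the positive unknowns of layer $0$.
  On a solved face, take $u=e_\xi$ and let $y$ be the restriction of the corresponding $z$ to layer $N$.
  Then $y\in\spn\{Y_i(w)e_\xi\}_{i=1}^r$.
  Lemma~\ref{lem:cycle} gives $y_{\pi_a(\xi)}=v^Tz\ge(\eps_N-\eta)\zeta$, while $\|y\|\le\|z\|_B\le2\sqrt\zeta$.
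  Since $\zeta\ge1/\kappa$, the setting is resolved with $\beta=1$ and $\gamma=(\eps_N-\eta)^2/(4\kappa)$.
  Lemma~\ref{lem:key} completes the proof.
\end{proof}

We can now prove that Theorem~\ref{theo:cheb} cannot be improved.
From here on, $\delta_N=1/(2N^2)$, and asymptotic statements in $q$ refer to $q\to\infty$ through powers of two.

\begin{theorem}[Optimal conditioning]
  \label{theo:main}
  Let $D\ge0$, $N=D+2$, $1\le K<\kappa_N$, and $A=A_{N,q}$.
  For every precomputed preconditioner of degree $D$ with at most $n^{1+\delta_N}$ weights,
  \begin{equation*}
    \cond(G(w)_{\FF}A_{\FF})>K\qquad\text{for all }w
  \end{equation*}
  on all but a fraction $O(q^{-1/2})$ of the faces $\cF_a$.
  The implied constant depends only on $\kappa$, $D$ and $K$.
  Consequently,
  \begin{equation*}
    \sup_A\ \inf_G\ \max_{\cF\ne\emptyset}\ \inf_w\ \cond(G(w)_{\FF}A_{\FF})=\kappa_{D+2},
  \end{equation*}
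  where $A$ ranges over the SPD matrices of all orders $n$ with spectrum in $[1,\kappa]$, and $G$ over the preconditioners just described.
\end{theorem}
\begin{proof}
  By \eqref{eq:rich}, a face on which some $w$ gives a condition number at most $K$ is solved with $r=1$ and $\eta=(K-1)/(K+1)<\eps_N$.
  For $D=N-2$ and $\nu=n^{\delta_N}$, the bound \eqref{eq:frac} is $O(\nu^{N-2}/q)$, and
  \begin{equation*}
    \nu^{N-2}=O\left(q^{(N-1)(N-2)/(2N^2)}\right)=O(q^{1/2}).
  \end{equation*}
  This proves the first statement.
  Taking $q$ large shows that the supremum is at least $K$ for every $K<\kappa_N$, and Theorem~\ref{theo:cheb} gives the opposite inequality.
\end{proof}

For fixed $D$, $O(n)$ weights and $K=\kappa_N/2$, the required order $n$ is polynomial in $\kappa$, as the estimate of $\eps_N-\eta$ in the next proof shows.
The rows of $A_{N,q}$ become denser as $q$ grows, but density is responsible for no more than a logarithmic factor.

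\begin{theorem}[Sparse Hessians]
  \label{theo:sparse}
  The Hessian $A_{N,2}$ has at most $17$ nonzero entries in each row.
  Suppose that $\kappa\le n^{1/4}$, $\nu\ge1$ and $(50N^2\nu)^D\le n^{1/5}$.
  Then every precomputed preconditioner of degree $D$ with at most $\nu n$ weights satisfies
  \begin{equation*}
    \cond(G(w)_{\FF}A_{\FF})\ge\frac{\kappa}{2(\log_2n)^2}\qquad\text{for all }w
  \end{equation*}
  on all but a fraction $288Nn^{-1/20}$ of the faces $\cF_a$.
\end{theorem}
\begin{proof}
  Each row and column of $U$ has at most four nonzero entries.
  Apart from $cI$, each block of \eqref{eq:hess} is a combination of $U$ and $U^T$, which gives the count.
  Since $n=N2^{N+1}$, we have $\kappa_N\ge\kappa/(\log_2n)^2$.
  There is nothing to prove if $\kappa_N<2$.
  Otherwise take $K=\kappa_N/2$ and $\eta=(K-1)/(K+1)$.
  Then
  \begin{equation*}
    \eps_N-\eta=\frac{2\kappa_N}{(\kappa_N+1)(\kappa_N+2)}\ge\frac1{3\kappa},
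  \end{equation*}
  and \eqref{eq:frac} is at most $288N\kappa^3(50N^2\nu)^D/n\le288Nn^{-1/20}$.
\end{proof}

For large $n$, the hypothesis allows $n(\log n)^{O(1)}$ weights and any degree $D=o(\log n/\log\log n)$.

\subsection{Convergence of the Preconditioned MPRGP and MPPCG Methods}
A large condition number does not by itself imply slow convergence of CG, so we bound the error of the iterates directly.
For a free set $\cF$ and a vector $h$ supported on it, consider \eqref{eq:qp} with
\begin{equation}
  \label{eq:test}
  \Omega=\{x\ge0\},\qquad x^0=\one_{\cF},\qquad b=Ax^0-\one_{\cA}+h.
\end{equation}
If $z$ is supported on $\cF$, the gradient at $x^0+z$ is $\one_{\cA}+Az-h$.
When $\|z\|<1/\kappa$, the point $x^0+z$ is feasible, its free set is $\cF$, and its gradient is positive on $\cA$.
For $\|h\|<1/\kappa$, the optimality conditions therefore give
\begin{equation}
  \label{eq:sol}
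  \widehat x=x^0+B^{-1}h,\qquad f(x^0)-f(\widehat x)=\tfrac12h^TB^{-1}h.
\end{equation}
We put $\tau=1/(3\kappa)$.

Only one property of the preconditioned MPRGP and MPPCG methods \cite[Section~3]{KH} is needed.
As long as the gradient is positive on the active set and the next CG step is feasible, both perform preconditioned CG steps on the current face.

\begin{theorem}[Optimal convergence]
  \label{theo:mprgp}
  Let $k\ge1$, $D\ge0$, $N=k(D+2)$, $0\le\eta<\eps_N$, and $A=A_{N,q}$.
  Equip MPRGP or MPPCG with a precomputed preconditioner of degree $D$ with at most $n^{1+\delta_N}$ weights.
  The weights may be any function of the free set that makes $G(w)_{\FF}$ SPD.
  Then, for all but a fraction $O(q^{-1/2})$ of the faces $\cF_a$, there is a problem \eqref{eq:test} on which the $k$th iterate satisfies
  \begin{equation*}
    \|x^k-\widehat x\|_A>\eta\,\|x^0-\widehat x\|_A.
  \end{equation*}
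\end{theorem}
\begin{proof}
  Let $h=\tau u$, where $u$ is a coordinate vector of layer $0$.
  The preconditioned CG iterates $z_j$ for $Bz=h$, started at zero, do not increase the error in the $B$-norm.
  Hence $\|z_j\|\le2\|B^{-1}h\|_B\le2\tau<1/\kappa$.
  So both methods take only CG steps, and $x^k=x^0+z_k$.

  With $Z=G(w)_{\FF}$, the vector $z_k$ lies in the span of $Z(BZ)^{i-1}u$, $1\le i\le k$.
  The matrix $Z(BZ)^{i-1}$ is the $\FF$ block of
  \begin{equation*}
    G_i(w,w')=G(w)\left(\diag(w')\,A\,\diag(w')\,G(w)\right)^{i-1}
  \end{equation*}
  at $w'=\one_{\cF}$.
  These matrices have degree at most $kD+2(k-1)=N-2$.
  If the asserted inequality fails for every $u$, the face is solved in the sense of Lemma~\ref{lem:solve}, with $r=k$ and $\nu=2n^{\delta_N}$.
  As before, \eqref{eq:frac} is $O(q^{-1/2})$.
\end{proof}

The threshold $\eps_{k(D+2)}$ is the one attained on a fixed face in Theorem~\ref{theo:cheb}.
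Unpreconditioned CG guarantees $\eps_k$.
In the worst case, then, one step with the best approximate preconditioner in face is worth exactly two unpreconditioned steps, even when the method starts on the optimal face.

\section{Nonlinear Methods with Precomputed Matrices}
\label{sec:nonlinear}
Many algorithms use a stored factorization without ever forming a preconditioner on a face.
We now allow arbitrary nonlinear operations between the multiplications by stored matrices.

\begin{definition}[Precomputed method]
  \label{def:method}
  A precomputed method with $D$ rounds receives $b$ and a starting point $x^0$.
  In each round it evaluates gates $y=\phi(\ell_1,\dots,\ell_p)$, where $\phi$ is a locally Lipschitz real function and the $\ell_i$ are affine forms in $b$, $x^0$ and the gates of earlier rounds.
  The output is an affine function of $b$, $x^0$ and all the gates.
  The affine maps may depend arbitrarily on $A$, and the functions $\phi$ may depend arbitrarily on $A$ and $x^0$.
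  The size of the method is the sum of the numbers $p$ over all gates.
\end{definition}

A projection onto $\Omega$ is one round of size $n$, and an inner product is one gate of size $2n$.
Solves with stored matrices cost nothing.
The definition includes accelerated projected gradient methods, the alternating direction method of multipliers with a cached factorization and a fixed penalty \cite{OSQP}, and unrolled solvers trained for a single Hessian \cite{GL10}.

We assume that the output depends on $b$ in a stable way.
The exact solution is $1$-Lipschitz in $b$, and we allow the method a Lipschitz constant that grows as a power of $n$.

\begin{theorem}[Lower bound for stable methods]
  \label{theo:nonlinear}
  Let $D\ge0$, $N=D+2$, $0<\eta<\eps_N$, and $A=A_{N,q}$.
  Consider a precomputed method with $D$ rounds and size at most $n^{1+\delta_N}$, whose output $x$ is feasible and is $n^{\delta_N}$-Lipschitz in $b$.
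  Then, for all but a fraction $O(q^{-1/N})$ of the faces $\cF_a$, there is a problem \eqref{eq:test} on which
  \begin{equation*}
    f(x)-f(\widehat x)>\eta^2\left(f(x^0)-f(\widehat x)\right).
  \end{equation*}
  The implied constant depends only on $\kappa$, $D$ and $\eta$.
\end{theorem}
\begin{proof}
  Fix a setting $a$ for which no such problem exists.
  We show that it is resolved by the Jacobian of the method.
  For $u$ in the unit ball of layer $0$, let $x(u)$ be the output for $h=\tau u$, and let $\Psi(u)\in\R^W$ be the restriction of $(x(u)-x^0)/\tau$ to the positive unknowns of layer $N$.
  The map $\Psi$ is $\Lambda$-Lipschitz with $\Lambda=n^{\delta_N}$.

  First, $\Psi$ is correlated with $\Pi$.
  Let $\|u\|=1$, $v=V^Nu$ and $x=x(u)$.
  Write $f_h$ for the cost function of \eqref{eq:test} and put $\Delta=f_0(x)-f_0(x^0)$, so that $f_h(x)-f_h(x^0)=\Delta-h^T(x-x^0)$.
  The assumed accuracy and \eqref{eq:sol} give
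  \begin{equation*}
    \Delta-\tau u^T(x-x^0)\le-\tfrac12\tau^2\zeta\,(1-\eta^2).
  \end{equation*}
  The point $x$ is also feasible for the problem with $h'=\tau(u-\eta v)$, and $\|h'\|<1/\kappa$.
  By \eqref{eq:sol} and Lemma~\ref{lem:cycle},
  \begin{equation*}
    \Delta-\tau(u-\eta v)^T(x-x^0)\ge-\tfrac12\tau^2\zeta\,(1-2\eta\eps_N+\eta^2).
  \end{equation*}
  Subtracting the first inequality from the second and dividing by $\tau^2\eta$, we obtain
  \begin{equation}
    \label{eq:corr}
    u^T\Pi^T\Psi(u)\ge\alpha,\qquad\text{where }\alpha=(\eps_N-\eta)\zeta\in(0,1).
  \end{equation}

  Second, the Jacobian $\Psi'$ belongs to a fixed polynomial family.
  By Rademacher's theorem, all gates are differentiable functions of $u$ almost everywhere.
  At such a point, consider a gate $y=\phi(\ell_1,\dots,\ell_p)$.
  In a direction orthogonal to all the gradients $\nabla\ell_i$, the arguments do not change to first order.
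  Neither does $y$, because $\phi$ is locally Lipschitz.
  Hence $\nabla y=\sum_iw_i\nabla\ell_i$ for some real numbers $w_i$, one for each argument.
  Each $\nabla\ell_i$ is a fixed vector plus a fixed linear combination of gradients from earlier rounds.
  By induction, the gradients in round $j$ are fixed polynomials of degree at most $j$ in these numbers.
  Thus $\Psi'(u)=Y(w)$ for some $w$, where $Y$ is a matrix polynomial of degree at most $D$ in at most $n^{1+\delta_N}$ variables.
  It is determined by the linear parts of the affine maps, so it does not depend on the setting.

  Finally, apply the divergence theorem to the Lipschitz field $\Pi^T\Psi$ on the unit ball of $\R^W$.
  The area of the unit sphere is $W$ times the volume of the ball, so by \eqref{eq:corr} the mean of $\tr(\Pi^T\Psi')$ over the ball is at least $\alpha W$.
  Hence there is a point at which $\Psi'=Y(w)$ and
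  \begin{equation*}
    \sum_\xi Y(w)_{\pi_a(\xi),\xi}\ge\alpha W.
  \end{equation*}
  Every column of this Jacobian has norm at most $\Lambda$.
  At least $\alpha W/(2\Lambda)$ terms of the sum are therefore at least $\alpha/2$.
  So $a$ is resolved with $r=1$, $\beta=\alpha/(2\Lambda)$ and $\gamma=\beta^2$.
  With $\nu=n^{\delta_N}$, Lemma~\ref{lem:key} bounds the fraction of such settings by
  \begin{equation*}
    \frac{2(25N^2\nu)^{N-2}}{\beta^{N+1}q}=O\left(q^{(N-1)(2N-1)/(2N^2)-1}\right)=O(q^{-1/N}).\qedhere
  \end{equation*}
\end{proof}

Suppose that every Hessian with spectrum in $[1,\kappa]$ admits such a method with $D$ rounds that always reduces the error in the cost function by the factor $\eta^2$.
Then $\eta\ge\eps_{D+2}$, and $\theta\le2/(\sqrt\kappa-1)$ gives
\begin{equation*}
  D\ge\frac{\sqrt\kappa-1}{2}\,\ln\frac1\eta-2.
\end{equation*}
The accelerated projected gradient method reduces that error by the factor $2(1-\kappa^{-1/2})^D$ in $D$ rounds \cite[Chapter~10]{Beck17}.
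Its size is $Dn$, and its Lipschitz constant is bounded independently of $n$.
It is thus optimal in order within this class, although it stores no matrix other than $A$.

\section{Truncated Factorizations}
\label{sec:masked}
The degree does not measure the cost of a sequential computation well.
A triangular solve restricted to the free set may cost no more than a Hessian multiplication, yet its degree in $\one_{\cF}$ can be of order $n$.
In this section the degree is unrestricted, and we count instead how often the free set is consulted.

\begin{definition}[Masked program]
  A masked program receives $g\in\R^n$ and evaluates gates $y_1,y_2,\dots$ in order.
  Gate $j$ has a fixed index $i_j$ and a fixed linear form $\ell_j$ in $g,y_1,\dots,y_{j-1}$.
  Its value is $\ell_j$ if $i_j\in\cF$, and zero otherwise.
  The output is a fixed linear function of $g$ and the gates, and is denoted by $G(\cF)g$.
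  The whole program may depend arbitrarily on $A$.
\end{definition}

For any stored nonsingular lower triangular matrix $C$, substitution applies $(C_{\FF}C_{\FF}^T)^{-1}$ with $2n$ gates.
This covers truncated complete and incomplete Cholesky factors in any fixed ordering, and also SSOR in face with a fixed relaxation parameter.
The preconditioner of Theorem~\ref{theo:cheb} needs $Dn$ gates.

We will find unknowns that the program reads in an unfavorable order, and use the remaining unknowns to connect them into a hard face.
The connections are provided by the following lemma.

\begin{lemma}[Routing]
  \label{lem:route}
  Let $L\le L'$ be powers of two and let $U'$ be an orthogonal matrix of order $L$.
  There exist an orthogonal matrix $U$ of order $5LL'$, an isometry $\iota:\R^L\to\R^{5LL'}$, and a pool of $LL'$ indices, divided into $L'$ groups of size $L$, with the following properties.
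  The range of $\iota$ vanishes on the pool, and $\iota^T(U\Sigma)^j\iota=0$ for all signs whenever $5\nmid j$.
  For any pool indices $p_1,\dots,p_L$ in distinct groups, the other signs can be fixed so that
  \begin{equation*}
    (U\Sigma)^5\iota=\iota\,U'\diag(\sigma_{p_1},\dots,\sigma_{p_L})\qquad\text{for all }\sigma_{p_1},\dots,\sigma_{p_L}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Take five blocks $\R^L\otimes\R^{L'}$, numbered $0,\dots,4$ and indexed by $(i,y)\in\GG_L\times\GG_{L'}$.
  The pool is block $2$, and a group consists of the indices with a common $y$.
  Put $C_0=C_4=I\otimes H_{L'}$, $C_1=C_3=H_L\otimes I$ and $C_2=I$.
  Let $U$ map block $l$ to block $l+1$ by $C_{l+1}C_l$ for $l\le3$, and block $4$ to block $0$ by $C_0(U'\otimes I)C_4$.
  Let $\iota z=C_0(z\otimes e_0)$, placed in block $0$.
  The first two properties follow from the block structure.
  If $\Sigma_l$ denotes the signs on block $l$ and $R_l=C_l\Sigma_lC_l$, then
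  \begin{equation*}
    (U\Sigma)^5\iota z=C_0(U'\otimes I)R_4R_3R_2R_1R_0(z\otimes e_0).
  \end{equation*}

  Number the chosen indices by $j\in\GG_L$ and write $p_j=(i_j,y_j)$.
  By \eqref{eq:pauli}, the signs can be chosen so that $R_0=R_4$ is the permutation $(j,y)\mapsto(j,y+y_j)$.
  Likewise, since the $y_j$ are distinct, we can make $R_1=R_3$ map $(i,y_j)\mapsto(i+j+i_j,y_j)$ for each $j$ and fix the other indices.
  Set the unused pool signs to one.
  Then $R_1R_0$ sends $(j,0)$ to $p_j$, the matrix $R_2$ multiplies by $\sigma_{p_j}$, and $R_4R_3$ sends $p_j$ back to $(j,0)$.
  This gives the identity.
\end{proof}

The unfavorable order comes from a version of a lemma of Alon and Maass \cite{AM88}, whose short proof we include.

\begin{lemma}[Few alternations]
  \label{lem:am}
  Let $S_0$ and $T_0$ be disjoint sets with $2^{\rho+\rho'}\mu$ elements each, where $\rho,\rho'\ge0$ and $\mu\ge1$ are integers.
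  Suppose that a finite sequence contains each element of $S_0$ at most $\rho$ times and each element of $T_0$ at most $\rho'$ times.
  Then there are $S\subset S_0$ and $T\subset T_0$, each of size at least $\mu$, such that the subsequence of terms in $S\cup T$ consists of at most $\rho+\rho'$ runs, each contained in $S$ or in $T$.
\end{lemma}
\begin{proof}
  We use induction on $\rho+\rho'$, the case of zero being trivial.
  If fewer than half of the elements of each set occur, take the elements that do not occur.
  Otherwise take the shortest prefix that contains half of the elements of one of the sets, say $S_0$.
  Let $S_1$ be this half, and let $T_1$ be a half of $T_0$ that does not occur in the prefix.
  The prefix contributes at most one run.
  In the remainder, each element of $S_1$ occurs at most $\rho-1$ times, so the induction hypothesis applies to $S_1$ and $T_1$.
\end{proof}

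Few alternations will produce a matrix of low rank, which the following theorem rules out.

\begin{theorem}[Forster]
  \label{theo:forster}
  Let $\mathsf H\in\{\pm1\}^{m\times m}$ satisfy $\mathsf H^T\mathsf H=mI$.
  Every real matrix $\mathsf M$ with $\mathsf M_{ij}\mathsf H_{ij}>0$ for all $i,j$ has rank at least $\sqrt m$.
\end{theorem}
\begin{proof}
  See \cite{Forster02}.
\end{proof}

\begin{theorem}[Lower bound for masked programs]
  \label{theo:masked}
  For every integer $k\ge1$ and every $\kappa>1$, there is a Hessian with eigenvalues $1$ and $\kappa$, of order $n=2^{O(k)}$ independent of $\kappa$, with the following property.
  Every masked program with at most $kn$ gates has a free set on which
  \begin{equation*}
    \|I-\omega\,G(\cF)_{\FF}B\|_B\ge\eps_{6400k}\qquad\text{for all }\omega>0.
  \end{equation*}
  In particular, $\cond(G(\cF)_{\FF}B)\ge\kappa/(6400k)^2$ on this free set.
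\end{theorem}
\begin{proof}
  Let $\rho=20k$.
  Choose powers of two $J$ and $q$ with $8\rho\le J<16\rho$ and $8\rho J<q\le16\rho J$, and put
  \begin{equation*}
    L=8Jq,\qquad L'=2^{2\rho+2}L,\qquad N=20J<6400k.
  \end{equation*}
  Split $\R^L$ into $8J$ layers $\R^q$, numbered cyclically, and let $U'$ map each layer to the next by $H_q$.
  Take $U$ from Lemma~\ref{lem:route} and $A$ from \eqref{eq:hess}, so that $n=10LL'=2^{O(k)}$.
  Suppose that a program with at most $kn$ gates has, on every face, some $\omega>0$ for which the norm in the statement is below $\eps_N$.

  We first select the faces.
  Say that a gate \emph{reads} the pool index $p$ if its index is $(p,+)$ or $(p,-)$.
  There are at most $10kLL'$ gates, so at least half of the pool indices are read at most $\rho$ times.
  Among them choose disjoint sets $S_0$ and $T_0$ of size $LL'/4=2^{2\rho}L^2$.
  Lemma~\ref{lem:am} gives subsets $S$ and $T$ of size at least $L^2$ that are read in at most $2\rho$ runs.
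  Each of them meets at least $L$ groups.
  We can therefore choose $p_1,\dots,p_L$ successively in distinct groups, with $p_j\in S$ when $j$ lies in an even layer of $\R^L$ and $p_j\in T$ otherwise.
  Fix all other signs as in Lemma~\ref{lem:route}.

  For $a,a'\in\GG_q^J$, with entries numbered modulo $J$, choose the remaining signs $\Sigma'=\diag(\sigma_{p_j})$ as follows.
  For $0\le i<2J$, the layers $4i$ and $4i+2$ carry $Z^{a_i}$, and the layers $4i+1$ and $4i+3$ carry $Z^{a'_i}$.
  By \eqref{eq:pauli}, $(U'\Sigma')^4$ maps layer $4i$ to layer $4i+4$ by $(-1)^{a_i\cdot a'_i}I$.
  Let $u$ and $v_0$ be the images under $\iota$ of the first coordinate vectors of layers $0$ and $4J$.
  For $V=U\Sigma$, Lemma~\ref{lem:route} gives
  \begin{equation*}
    V^Nu=\mathsf H_{aa'}v_0,\qquad V^{2N}u=u,\qquad\text{where}\quad\mathsf H_{aa'}=(-1)^{\sum_{i=0}^{J-1}a_i\cdot a'_i}.
  \end{equation*}
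  It also gives $u^TV^ju=0$ for $0<j<2N$, so Lemma~\ref{lem:cycle} applies.
  The vectors $u$ and $v_0$ vanish on the pool, and hence, as vectors in $\R^n$, they do not depend on $a$ or $a'$.
  Put $\mathsf M_{aa'}=v_0^TG(\cF)u$, where $\cF$ is the face determined by $a$ and $a'$.
  Lemma~\ref{lem:cycle} with $z=\omega G(\cF)_{\FF}u$ shows that $\mathsf M_{aa'}\mathsf H_{aa'}>0$.
  Since $\mathsf H$ is a Hadamard matrix of order $q^J$, Theorem~\ref{theo:forster} yields
  \begin{equation}
    \label{eq:rank}
    \operatorname{rank}\mathsf M\ge q^{J/2}\ge q^{4\rho}.
  \end{equation}

  Now run the program on the fixed input $u$.
  A gate that reads none of the $p_j$ is a fixed linear operation and can be eliminated by substitution.
  At most $\rho L$ gates remain.
  Record their values, initially zero, together with the constant one in a state vector.
  Its length is at most $1+\rho L=1+8\rho Jq\le q^2$.
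  Each run multiplies the state by a matrix that depends only on $a$ or only on $a'$, and $\mathsf M_{aa'}$ is a fixed linear form in the final state.
  Pad with identity matrices to obtain $2\rho$ factors, and expand their product over the $2\rho-1$ intermediate indices.
  Every term is a function of $a$ times a function of $a'$.
  Hence $\operatorname{rank}\mathsf M\le q^{4\rho-2}$, contradicting \eqref{eq:rank}.

  As $\eps_N\ge\eps_{6400k}$, the first claim follows.
  The second follows from \eqref{eq:rich} and $\kappa_N\ge\kappa/N^2$.
\end{proof}

We have not optimized the constant.
Up to that constant, the bound $\kappa_{6400k}$ obtained in the proof matches the value $\kappa_{k+2}$ of the Chebyshev preconditioner with $kn$ gates.
Taking $k=2$ shows that no choice of a stored triangular factor and of its ordering improves the worst-case condition number by more than an absolute constant.

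\section{Related Work}
\label{sec:related}
Preconditioning in face is due to O'Leary \cite{OLeary80}.
The closest work is that of Kru\v{z}\'ik and Hor\'ak \cite{KH}, who trace the approximate variant to the code accompanying \cite{Narain10} and prove that \eqref{eq:kh} is sharp for the exact inverse.
Their lower bound concerns that one preconditioner, whereas ours hold for whole classes.
The cycles of Lemma~\ref{lem:cycle} are periodic relatives of their tridiagonal example.
Schmelzer and Stoll \cite{SS26} have since discussed the same practical difficulty of a changing free set for a primal-dual active set method.

The order $\sqrt\kappa\log(1/\eta)$ is familiar from oracle complexity \cite{NY83}.
Recent versions for randomized algorithms are due to Derezi\'nski, Epperly and Meyer \cite{DEM26} and to Shamir \cite{Shamir26}.
These bounds count the products needed to learn enough about an unknown matrix, and they do not apply once its inverse is stored.
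Preprocessing is allowed in the bounds for dynamic matrix inversion of van den Brand, Nanongkai and Saranurak \cite{BNS19}, which rest on complexity conjectures and concern exact updates.
We know of no earlier unconditional bound in terms of $\kappa$ that permits both unlimited preprocessing and arbitrary weights depending on the face.

Our tools come from other areas.
Counting the dimension spanned by products of matrix entries is the method of Shoup and Smolensky \cite{SS97}, developed by Raz \cite{Raz10} for elusive functions.
Tensor powers were used by Alon \cite{Alon09} to bound the rank of approximate identity matrices.
Lemma~\ref{lem:key} combines these ideas in a form that tolerates very weak correlation and loses nothing in the degree, which is what produces the exact constant.
The construction \eqref{eq:hess} uses the geometry of two reflections that underlies Szegedy's quantum walks \cite{Szegedy04}.
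Encoding a computation and its reversal in a cyclic matrix, to be recovered by inversion, is an idea of Harrow, Hassidim and Lloyd \cite{HHL09}.
The parity example in Section~\ref{sec:hess} uses the argument of Minsky and Papert \cite{MP69} and resembles the bound on fast-forwarding in \cite{BACS07}.
In Section~\ref{sec:masked}, passing from few alternations to low rank follows the theory of oblivious branching programs \cite{AM88,AFSSV18}.

\section{Conclusion}
For general Hessians, the best precomputed preconditioner of a given degree has the same worst-case condition number, and the same worst-case convergence on a face, as a Chebyshev polynomial.
The bound \eqref{eq:kh} is the first member of this family of exact values.
Stable nonlinear methods and truncated factorizations obey bounds of the same order.

These are worst-case results, and they are consistent with the speedups measured in \cite{KH} on finite element problems.
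They show that a guarantee of substantial acceleration has to use more about the Hessian than its spectral bounds and its number of nonzeros per row, or else has to leave the classes considered here.
Refactorization on each face leaves them, because it combines new weights with a long sequential computation.

Two restrictions remain.
The order of our Hessians grows at least exponentially with the degree, the number of rounds, or the number of gates per unknown, and we do not know whether polynomial growth suffices.
We also do not know whether the Lipschitz assumption in Theorem~\ref{theo:nonlinear} can be removed.

\end{document}
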